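# A Sharp Storage–Bandwidth Threshold for Online Service Placement and Request Scheduling with Bounded Coverage Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile edge computing (MEC), an operator must place services and schedule requests online under hard storage and bandwidth limits. We determine how much extra capacity is needed for a constant competitive ratio when each user is covered by at most $f\ge2$ of $M$ base stations. Give the online algorithm $\alpha$ times the storage and $\beta$ times the bandwidth of the offline optimum, for constants $f,\alpha,\beta$, and put
$$\alpha^*=\max\Big\{f,\ \frac{(f-1)\beta}{\beta-1}\Big\}.$$
If $\alpha>\alpha^*$, a deterministic polynomial-time algorithm without look-ahead has a ratio depending only on $f,\alpha,\beta$. If $\alpha<\alpha^*$, every randomized algorithm with look-ahead $L$ has worst-case ratio $\Omega(\min\{r/(L+1),M^{1-\varepsilon}\})$ for each $\varepsilon>0$, where $r$ is the largest ratio of placing cost to storage cost. This lower bound allows unlimited computation. Its networks have non-geometric coverage and two levels of placing cost; with equal costs it remains polynomial when $r/(L+1)$ is. In particular, without spare bandwidth no constant factor of extra storage gives a constant ratio.

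## I. Introduction

### A. Background and Motivations

In a dense MEC network, several small-cell base stations (SBSs) can reach the same user. A planner who knows the demand can exploit this overlap by storing different services at neighboring SBSs and balancing their traffic. An online operator has to discover such an arrangement while paying for each change.

Su, Wang, Zhou and Li [1] formulate this problem with storage and bandwidth constraints. They combine regularization, a look-ahead window of length $L$, and dependent rounding. For $\lceil r\rceil<L+1$ they state a ratio of the form
$$\Big(1+O\Big(\frac{\lceil r\rceil\log (MK)}{L+1}\Big)\Big)(2+\lceil r\rceil),$$
where $K$ is the number of services. The parameter $r$ is large whenever placing a service costs much more than keeping it for one slot. For a single cache, a constant factor of extra storage removes any dependence on such parameters [7]. This suggests three questions.

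*How much extra storage gives a constant competitive ratio when coverage overlaps?*

*Can storage and bandwidth be exchanged for each other?*

*If capacity falls short, how much look-ahead makes up for it?*

### B. Methodology and Contributions

Throughout, each user is covered by at most $f$ SBSs, where $f\ge2$ is fixed.

- *Algorithm above the threshold.* If $\alpha>f$ and $(f-1)/\alpha+1/\beta<1$, which is the condition $\alpha>\alpha^*$, a deterministic algorithm has constant ratio. Service sizes, capacities and costs may be arbitrary (Theorem 1).

- *Lower bound below the threshold.* Our main result is that for $\alpha<\alpha^*$ the worst-case randomized ratio is $\Omega(\min\{r/(L+1),M^{1-\varepsilon}\})$, already with a constant number of unit-size services (Theorem 2). The construction uses general coverage sets and two levels of placing cost. With equal costs we obtain $M^{-\varepsilon}\min\{r/(L+1),\sqrt M\}$ (Corollary 2).

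- *Value of look-ahead.* For $\alpha<\alpha^*$ and $1\le r/(L+1)\le M^{1-\varepsilon}$, the optimal randomized ratio with unlimited computation is $\Theta(r/(L+1))$. This is the same order as with no extra capacity at all (Corollary 1).

- *An exact count of storage slots.* Let services have unit size, let the optimum have $R$ slots per SBS, and let $\beta\ge f$. A ratio bounded over all networks is possible exactly when the algorithm has at least $fR$ slots. With $fR-2\ge R$ slots the near-linear lower bound already applies (Theorem 3).

## II. Literature Review

Poularakis et al. [2] study offline placement and routing with overlapping coverage. The online method of [1] builds on regularization [6] and its combination with look-ahead [3]. Fixed-horizon control gives ratio $1+O(r/(L+1))$ by averaging [4], and by a random choice of phase for non-convex problems [5].

Chrobak et al. [8] study paging in which each request names the slots that may serve it. Their linear randomized lower bound uses requests that name half of the slots, and allows no extra capacity. Doron-Arad and Naor [17] give a polynomial information-theoretic lower bound for online set cover. Such a bound needs unbounded frequency, since frequency $f$ admits ratio $f$ there.

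The closest upper bounds are due to Bhattacharya et al. [9]. They chase fractional packing-covering constraints with logarithmic ratio and small violation. For set cover of frequency $f$, they maintain an $O(f)$-approximation with $O(f\log f)$-competitive recourse. Our algorithm follows the same relax-and-round pattern. Our main contribution is to show that the capacity it spends is necessary for every online algorithm.

Fleming and Yoshida [10] derive unconditional sensitivity lower bounds from probabilistically checkable proofs. Those bounds do not compare an algorithm with an offline trajectory.

Our lower bound borrows several ideas. Its local gadget is a long code. For $f=2$, the combinatorial step of Appendix B is a form of the junta property behind $(2+\varepsilon)$-SAT [11]; see [12] for related results on symmetric predicates. Lemma 4 is a convex analogue of the combinatorial gap theorem of Barto and Kozik [13], with a potential argument in the spirit of correlation rounding [14]. Decoding along lines is standard for Reed–Muller codes [15]. The block merging in Theorem 3 follows lower bounds for online recoloring [16]. We prove every statement that we use.

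## III. System Model and Problem Definition

### A. The MEC network

We follow the notation of [1] and make coverage explicit. SBS $m$ has storage $R_m$ and bandwidth $C_m$. Service $k$ has size $r_k$ and uses bandwidth $c_k$ per unit of demand. User $n$ can be served by a set $S_n$ of SBSs, and the network has *overlap $f$* if all $|S_n|\le f$.

In slot $t$, user $n$ has demand $\lambda_{n,k}(t)\ge0$ for service $k$. The operator chooses a placement $x_{m,k}(t)\in\{0,1\}$ and fractions $y_{m,n,k}(t)\ge0$ for $m\in S_n$. Initially $x(0)=0$.

### B. Cost Structure

Slot $t$ incurs storage cost $\sum l_{m,k}x_{m,k}(t)$ and service cost $\sum d_{m,n}\lambda_{n,k}(t)y_{m,n,k}(t)$. Write $F_t(x,y)$ for their sum. The slot also incurs placing cost $\sum b_{m,k}[x_{m,k}(t)-x_{m,k}(t-1)]^+$. All coefficients are nonnegative, and $r=\max b_{m,k}/l_{m,k}$ may be infinite.

### C. Problem definition

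The goal is to minimize total cost subject, in each slot, to
$$y_{m,n,k}\le x_{m,k},\qquad \sum_{m\in S_n}y_{m,n,k}=1\ \text{ whenever }\lambda_{n,k}>0, \tag{1}$$
$$\sum_k r_kx_{m,k}\le R_m, \tag{2}$$
$$\sum_{n,k}c_k\lambda_{n,k}y_{m,n,k}\le C_m. \tag{3}$$
We consider only feasible inputs, and $\mathrm{OPT}$ denotes the offline optimum.

An *$(\alpha,\beta)$-algorithm*, with $\alpha\ge1$ and $1\le\beta\le\infty$, always obeys (1)–(3) with capacities $\alpha R_m$ and $\beta C_m$. With look-ahead $L$, it sees the demands through slot $t+L$ before acting in slot $t$. It is $\rho$-competitive if its expected cost on every fixed input is at most $\rho\,\mathrm{OPT}$ plus a constant that may depend on the network. We read $\alpha^*$ as $\infty$ when $\beta=1$, and as $f$ when $\beta=\infty$.

### D. Basic idea

***Step 1.*** In Section IV we keep only fractional placements of value about $1/\alpha$ or more. A request retains some SBS if $\alpha>f$. It loses at most about $(f-1)/\alpha$ of its assignment, and spare bandwidth absorbs this part.

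***Step 2.*** In Section V the optimum stores an encoding of a random polynomial. Each round reveals one new value of that polynomial. Below the threshold, any feasible placement must encode, along each line through the new point, a short list of polynomials with the revealed value. The previous placement usually cannot, so a constant fraction of the encoding changes in every round.

## IV. Online Algorithm Above the Threshold

### A. Algorithm design

Assume $\alpha>\alpha^*$. Put $\tau=1/\alpha^*$ and $\delta=(1-\alpha^*/\alpha)/2$. Then $\delta<1/2$ and $\alpha^*/(1-\delta)^2\le\alpha$.

**Algorithm 1.** Start from $\tilde x(0)=0$. In slot $t$:

1. Let $(\tilde x(t),\tilde y(t))$ minimize
$$F_t(x,y)+\tfrac12\sum_{m,k}b_{m,k}\big(x_{m,k}-\tilde x_{m,k}(t-1)\big)^2$$
over $x,y\ge0$, subject to (1), (3), and (2) with capacity $R_m/(1-\delta)$. Truncate $\tilde x(t)$ at $1$, which preserves optimality.
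2. Store $k$ at $m$ if $\tilde x_{m,k}(t)\ge\tau$. Remove it if $\tilde x_{m,k}(t)<(1-\delta)\tau$. Otherwise leave it unchanged.
3. Split each demand among the covering SBSs that store its service, in proportion to $\tilde y(t)$.

The first step is a convex quadratic program, so it takes polynomial time on rational data.

### B. Competitive Analysis

The rounding ignores small coordinates, so it suffices to control the movement of $\tilde x^2$.

**Lemma 1.** Algorithm 1 satisfies $\sum_tF_t(\tilde x(t),\tilde y(t))\le \mathrm{OPT}/(1-\delta)$ and
$$V^+:=\sum_{t,m,k}b_{m,k}\big[\tilde x_{m,k}(t)^2-\tilde x_{m,k}(t-1)^2\big]^+\le 3\,\mathrm{OPT}/\delta .$$

*Proof.* See Appendix A. ∎

**Theorem 1.** If $\alpha>\alpha^*$, then on every network of overlap $f$, Algorithm 1 is an $(\alpha,\beta)$-algorithm with competitive ratio at most
$$\alpha+8\Big(\frac{\alpha\alpha^*}{\alpha-\alpha^*}\Big)^2 .$$

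*Proof.* The integral placement satisfies $x\le\tilde x/((1-\delta)\tau)$. It therefore uses storage at most $\alpha^*R_m/(1-\delta)^2\le\alpha R_m$.

For each positive demand, some covering SBS has $\tilde y\ge1/f\ge\tau$ and so stores the service. At most $f-1$ do not store it, and each of these has $\tilde y<\tau$. The retained fraction is at least $1-(f-1)\tau\ge\max\{1/f,1/\beta\}$. Hence $y\le\min\{f,\beta\}\tilde y$, and the bandwidth constraint holds.

By these bounds and Lemma 1, storage and service together cost at most $\alpha^*\mathrm{OPT}/(1-\delta)^2\le\alpha\,\mathrm{OPT}$.

Each placement of a service follows a rise of $\tilde x_{m,k}^2$ by at least $\tau^2\delta(2-\delta)\ge\frac32\tau^2\delta$ since its last removal, or since time $0$. So the placing cost is at most $2\,\mathrm{OPT}/(\tau\delta)^2$, which gives the second term. ∎

## V. Lower Bound Below the Threshold

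### A. Instance design

Let $r_k=c_k=1$ and $d_{m,n}=0$. Every SBS has integer storage $R$, and the algorithm may store $Q$ services per SBS. There is one user for every nonempty set of at most $f$ SBSs. Bandwidth is large enough never to bind, except at the relays defined below. We treat two cases together.

- **Case S (storage).** Here $Q=fR-2\ge R$.
- **Case B (bandwidth).** Here $f\le\alpha<\alpha^*$, $Q=\lfloor\alpha R\rfloor$, and $R\ge R_0(f,\alpha,\beta)$ as specified in Appendix C. Put $g=f-1$. Then $1-1/\beta<g/\alpha$, and we fix $\theta$ strictly between these two numbers.

***(1) Groups and holes.*** A sequence of sets, with repetitions allowed, is *thin* if no element lies in more than $R$ of them.

For a finite set $X$, the *group* $\mathcal G(X)$ has one SBS for each choice of distinct services $k_1,\dots,k_{Q+1}$ and a thin sequence $A_1,\dots,A_{Q+1}\subseteq X$. At this SBS, service $k_i$ is an *item* with *label* $A_i$.

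Fix a placement and a collection of such SBSs. Service $k$ *misses* a set $A$ if $A$ is contained in the label of some unstored item of service $k$ in the collection. The set $A$ is *held* if at least $Q+1$ services do not miss it. Otherwise it is a *hole*. Subsets of holes are holes.

**Lemma 2.**
(a) If the collection contains $\mathcal G(X)$, there is no thin sequence of $Q+1$ held subsets of $X$. In particular, $\emptyset$ is a hole and at most $Q$ held subsets of $X$ are pairwise disjoint.
(b) If $K>jQ$, any $j$ holes are missed by a common service.

*Proof.* For (a), given such a sequence $A_1,\dots,A_{Q+1}$, greedily choose distinct services $k_i$ such that $k_i$ does not miss $A_i$. The corresponding SBS stores all its $Q+1$ items, which is impossible. For (b), each hole rules out at most $Q$ services. ∎

***(2) Systems and their demands.*** Let $\Sigma$ be an alphabet of size $s$, let $V$ be a finite set of variables, and let $\emptyset\ne\Omega\subseteq\Sigma^V$. Write $\Omega_U$ for the set of restrictions of its members to $U\subseteq V$. Call $\Omega$ *3-local* if it contains every $\omega\in\Sigma^V$ such that $\omega|_W\in\Omega_W$ for all $|W|\le3$.

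Fix an integer $\kappa$ and put $K=Q\max\{f,2^{s^\kappa}\}+1$. A *view* is a set $U\subseteq V$ with $|U|\le\kappa$. We identify subsets of $\Omega_U$ with their preimages in $\Omega$.

A *system* for $\Omega$ consists of an *auxiliary* group $\mathcal G(\Omega_U)$ for every view $U$, and a *core* group $\mathcal G(\Sigma)$ for each of some designated variables $v$. In the core group of $v$, a label $A$ is read as $\{\omega\in\Omega:\omega_v\in A\}$. The system generates the following demands.

- In Case S, take any service $k$ and any set of at most $f$ SBSs having items of service $k$ whose labels cover $\Omega$. The user covered by this set demands one unit of $k$.

- In Case B, consider a service $k$ and a family of at most $2^{gs^\kappa}$ sets, each consisting of at most $g$ SBSs that have an item of service $k$. Call this a *bundle* if the family admits probability weights with the following property: for every $\omega\in\Omega$, the sets containing an item of service $k$ whose label contains $\omega$ have total weight at least $\theta$. For each bundle, fix such weights and a private *relay* SBS of bandwidth $1-\theta$. For each set in the bundle, the user covered by that set and the relay demands $k$, in an amount equal to the weight of the set.

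Every $\omega\in\Omega$ gives a solution within the original capacities. Store an item exactly when its label contains $\omega$, and store each bundle's service at its relay. Use a relay only when no other SBS can serve the user. We call this the *$\omega$-placement*.

***(3) Decoding a feasible placement.*** Given $\eta>0$, call a point *heavy* for a distribution if its mass is at least $\eta$, and *light* otherwise.

**Lemma 3.** There is $\eta>0$, independent of $\Sigma,\kappa,\Omega$, with the following property. Suppose the algorithm serves the demands of a system. Then each view $U$ has a nonempty convex set $\mathcal P(U)$ of distributions on $\Omega_U$ such that:

(i) for views $U\subseteq U'$, marginals of members of $\mathcal P(U')$ belong to $\mathcal P(U)$;

(ii) the set of heavy points of each $\mu\in\mathcal P(U)$ is held in the system.

*Proof.* See Appendix B for Case S and Appendix C for Case B. ∎

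**Lemma 4.** For all $s$ and $\eta$ there is $\kappa$ with the following property. Let $\Omega$ be 3-local, and let the nonempty convex sets $\mathcal P(U)$ satisfy (i). Then there is $Z\subseteq\Omega$ with $|Z|\le1/\eta$ such that each variable lies in a view $U$ for which some $\mu\in\mathcal P(U)$ has all its heavy points in $Z|_U$.

*Proof.* See Appendix D. ∎

Now fix the constants in this order: $\eta$ from Lemma 3, then $D=\lfloor1/\eta\rfloor$, a prime $s\ge16QD^3$, $\kappa$ from Lemma 4, and $K$. Let $\Sigma=\mathbb F_s$, and let $\Gamma$ be the number of SBSs in $\mathcal G(\Sigma)$.

A set held in a system is also held in any subcollection. So Lemmas 3 and 4 give the following property.

> **(★)** If the algorithm serves the demands of a system for a 3-local $\Omega$, there is $Z\subseteq\Omega$ with $|Z|\le D$ such that, for every core variable $v$, the set $Z_v=\{\omega_v:\omega\in Z\}$ is held in the core group of $v$.

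***(4) The random input.*** Let $h$ be a constant, let $q$ be a large power of $s$, and put $e=\lfloor(q-1)/s\rfloor$. Fix a nonzero $\mathbb F_s$-linear map $\varphi:\mathbb F_q\to\mathbb F_s$. A *position* is a pair $(z,u)\in\mathbb F_q^h\times\mathbb F_q$. Every position has one permanent core group.

Polynomials on $\mathbb F_q^h$ of total degree at most $e$ form a space of functions of dimension $H=\binom{h+e}{h}$. So there are points $p_1,\dots,p_H$ at which a uniformly random such polynomial has independent uniform values.

The input consists of independent *epochs*. Each epoch draws such a polynomial $G$ and has $H$ *rounds*. Each round repeats one demand vector for $L+1$ slots.

In round $j$, put $p=p_j$ and $a=G(p_j)$. For a line $\Lambda$ through $p$, its positions are the $n_0=(q-1)q$ pairs $(z,u)$ with $z\in\Lambda\setminus\{p\}$. The *word* of a univariate polynomial $P$ on $\Lambda$ has the symbol $\varphi(uP(z))$ at position $(z,u)$.

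The words of the polynomials with $\deg P\le e$ and $P(p)=a$ form an affine space over $\mathbb F_s$, defined by at most $n_0$ equations. Add a variable for each partial sum of each equation. The resulting constraints have at most three variables each. Their solution set $\Omega^\Lambda$ is therefore 3-local, and it has at most $n_0+n_0^2$ variables.

The round issues the demands of a system for every $\Omega^\Lambda$, using the permanent core groups at the positions of $\Lambda$. Different lines use disjoint SBSs. Auxiliary SBSs and relays are drawn from fixed pools, which are reused in every round. The demand vector depends only on $p$ and $a$.

There are polynomially many views in $q$, and groups and bundles have constant size. Hence each line needs at most $q^C$ auxiliary SBSs and relays, for a constant $C\ge2$ independent of $h$. There are at most $2q^{h-1}$ lines through $p$. For large $q$, the network thus needs at most $q^{h+C}$ SBSs.

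### B. Competitive Analysis

**Lemma 5.** Let $X'$ and $X$ be the algorithm's placements in the first slots of two consecutive rounds, with $X'$ empty before the first round. For large $q$, the expected number of core items stored in $X$ but not in $X'$ is at least $q^{h+1}/8$.

*Proof.* The look-ahead from the first slot of a round ends within that round. So the new value $a$ is uniform and independent of $X'$. Condition on $X'$.

At each position $v$, take a maximal disjoint family of subsets of $\Sigma$ that have size at most $D$ and are held in its core group under $X'$. Let $B_v$ be their union. By Lemma 2, $|B_v|\le QD$. Every set of size at most $D$ held there under $X'$ meets $B_v$.

Fix a line $\Lambda$ through $p$. Call a polynomial of degree at most $e$ on $\Lambda$ *anticipated* if its symbol lies in $B_v$ for at least $n_0/(2D)$ positions $v$. Two distinct such polynomials have words that agree in at most $eq+n_0/s\le2n_0/s$ positions.

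Suppose there are $N$ anticipated polynomials, of which $N_{v,\sigma}$ have symbol $\sigma$ at $v$. By Cauchy–Schwarz,
$$\frac{(Nn_0/2D)^2}{QDn_0}\le\sum_v\sum_{\sigma\in B_v}N_{v,\sigma}^2\le Nn_0+\frac{2N^2n_0}{s}.$$
Since $s\ge16QD^3$, this gives $N\le8QD^3$. So with probability at least $1-8QD^3/q\ge1/2$, no anticipated polynomial takes the value $a$ at $p$.

In that event, apply (★) to $X$ and $\Omega^\Lambda$. No member of $Z$ comes from an anticipated polynomial. Hence $Z_v\cap B_v=\emptyset$ at more than $n_0/2$ positions. At each of them, $Z_v$ is held under $X$ but not under $X'$, so its core group has a newly stored item.

The lines partition $\mathbb F_q^h\setminus\{p\}$. The expected total is therefore at least $(q^h-1)q/4\ge q^{h+1}/8$. ∎

**Theorem 2.** Fix $f\ge2$ and $\alpha,\beta\ge1$ with $\alpha<\alpha^*$. For every sufficiently large integer $R$ there are constants $K$ and $c>0$ such that the following holds. For every $\varepsilon>0$, all sufficiently large $M$, and all $L\ge0$ and $r\in(0,\infty]$, there is a network with $M$ SBSs of storage $R$, $K$ unit-size services, overlap $f$ and cost ratio $r$, on which every randomized $(\alpha,\beta)$-algorithm with look-ahead $L$ has competitive ratio at least
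$$c\,\min\Big\{\frac r{L+1},\ M^{1-\varepsilon}\Big\}.$$
For every $R$ with $fR-2\ge R$, the same conclusion holds for algorithms with $fR-2$ slots per SBS and unlimited bandwidth.

*Proof.* The last statement is Case S. It also covers $\alpha<f$, because then $\alpha R\le fR-2$ for large $R$. The remaining range is Case B.

Choose $h$ with $(h-1)/(h+C)>1-\varepsilon$. Let $q$ be the largest power of $s$ with $q^{h+C}\le M$, and pad the network with idle SBSs. For large $M$,
$$H\ge(e/h)^h\ge q^{h-1}\ge M^{1-\varepsilon}.$$
Set $b_{m,k}=1$ at core SBSs and $b_{m,k}=1/(MH)$ elsewhere. Set $l_{m,k}=b_{m,k}/r$.

In each system, the offline solution uses the $\omega$-placement given by $G|_\Lambda$. Its symbol at position $(z,u)$ is $\varphi(uG(z))$ in every round. It can therefore keep all core groups fixed for a whole epoch. It pays at most $R\Gamma q^{h+1}$ to fill them, and at most $R$ to refill all other SBSs $H$ times. Including storage, its cost per epoch is at most
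$$2R\Gamma q^{h+1}\big(1+H(L+1)/r\big).$$

By Lemma 5, the algorithm's expected cost per epoch is at least $Hq^{h+1}/8$. Average the competitive inequality over the random input, and let the number of epochs grow to remove the additive constant. This gives
$$\rho\ge\frac{H}{16R\Gamma(1+H(L+1)/r)}\ge\frac1{32R\Gamma}\min\Big\{H,\frac r{L+1}\Big\}.\qquad∎$$

*Remark.* The bound survives if a cloud or an out-of-range SBS may serve requests at a sufficiently high finite price. The proof of Lemma 3 applies unless a fixed amount of demand is served that way: $1$ in Case S, and $1-\beta(1-\theta)$ in Case B. Price that amount at $q^{h+1}$.

**Corollary 1.** Fix $\alpha<\alpha^*$ and $\varepsilon>0$. For large $M$ and $1\le r/(L+1)\le M^{1-\varepsilon}$, the optimal worst-case ratio of randomized $(\alpha,\beta)$-algorithms with unlimited computation, over networks of overlap $f$, is $\Theta(r/(L+1))$.

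*Proof.* Theorem 2 gives the lower bound. The upper bound is the argument of [4], [5]. Cut time into windows of length $L+1$ with a uniformly random phase, and solve each window optimally from the empty placement. A cut before slot $t$ adds at most $r$ times the optimum's storage cost in slot $t$. Each cut has probability $1/(L+1)$, so the ratio is at most $1+r/(L+1)$. ∎

**Corollary 2.** If all $b_{m,k}=1$ and all $l_{m,k}=1/r$, Theorem 2 holds with the bound $M^{-\varepsilon}\min\{r/(L+1),\sqrt M\}$.

*Proof.* Make $H$ copies of the core, and form a system for every copy and line. The copies share their auxiliary groups but have separate relays. Keep one pool of relays per service, so that no relay has to change its content.

Since $H\le q^h$, at most $q^{2h+C}$ SBSs are needed for large $q$. Choose $q$ maximal with $q^{2h+C}\le M$. Then $M=\Theta(q^{2h+C})$ and $H=\Theta(q^h)$.

Offline, only the $O(M/H)$ auxiliary SBSs change between the rounds of an epoch. An epoch thus costs $O(M(1+H(L+1)/r))$. Lemma 5 applies to every copy, so the algorithm pays at least $H^2q^{h+1}/8$ per epoch in expectation. The ratio is $\Omega(q^{-2C}\min\{r/(L+1),\sqrt M\})$. Choose $h$ with $2C/(2h+C)<\varepsilon$. ∎

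## VI. The Exact Threshold for Unit-Size Services

**Theorem 3.** Fix $f\ge2$, $\beta\ge f$ and integers $Q\ge R\ge1$. Consider networks of overlap $f$ with unit-size services, where the optimum has $R$ slots per SBS and the algorithm has $Q$.

(a) If $Q\ge fR$, a deterministic algorithm without look-ahead has ratio $O(f^4R^2)$.

(b) If $Q=fR-1$, the worst-case randomized ratio is $\Omega(\min\{r/(L+1),\log M\})$.

(c) If $Q\le fR-2$, it is $\Omega(\min\{r/(L+1),M^{1-\varepsilon}\})$ for every $\varepsilon>0$.

*Proof.* Here $\alpha^*=f$. For (a), use Theorem 1 with $\alpha=f+1/(2R)$, and note that $\lfloor\alpha R\rfloor=fR$. Part (c) follows from Theorem 2. For (b), see Appendix E. ∎

## VII. Conclusion

For networks of overlap $f$, the curve $\alpha=\max\{f,(f-1)\beta/(\beta-1)\}$ separates two regimes. Above it, a simple algorithm has constant ratio with no predictions. Below it, and for large networks, a constant worst-case ratio requires $L+1=\Omega(r)$.

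Three questions remain open. We do not settle the boundary curve in general. At exactly $fR-1$ slots our lower bound is only logarithmic. Finally, the hard networks are not geometric, so planar or disk coverage may need less capacity.

## Appendix A

**Proof of Lemma 1.** Write $i=(m,k)$, and let $(x^*,y^*)$ be optimal. In slot $t$, abbreviate $x=\tilde x(t)$, $x'=\tilde x(t-1)$, $\Delta=x-x'$, $F=F_t(x,\tilde y(t))$ and $F^*=F_t(x^*(t),y^*(t))$.

Let $u_i=x_i^*(t)+\delta x_i$ if $\Delta_i<0$, and $u_i=x_i^*(t)$ otherwise. The storage used by $u$ is at most $R_m+\delta R_m/(1-\delta)=R_m/(1-\delta)$. So $(u,y^*(t))$ is feasible for the quadratic program. First-order optimality gives
$$0\le F^*+\delta F-F+\sum_ib_i\Delta_i(x_i^*(t)-x_i)-\delta\sum_{\Delta_i<0}b_i|\Delta_i|x_i .$$
We use two identities:
$$2\Delta_i(x_i^*-x_i)=(x_i'-x_i^*)^2-(x_i-x_i^*)^2-\Delta_i^2,$$
$$x_i'^2-x_i^2=\Delta_i^2+2|\Delta_i|x_i\quad\text{if }\Delta_i<0 .$$
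As $\delta\le1$, they give
$$(1-\delta)F+\frac\delta2\sum_ib_i[x_i'^2-x_i^2]^+\le F^*+\frac12\sum_ib_i\big[(x_i'-x_i^*(t))^2-(x_i-x_i^*(t))^2\big].$$

Let $\Phi_t=\frac12\sum_ib_i(\tilde x_i(t)-x_i^*(t))^2$. The last term above is at most $\Phi_{t-1}-\Phi_t+\frac12\sum_ib_i|x_i^*(t)-x_i^*(t-1)|$. Since $x^*(0)=0$, half the optimum's total weighted movement is at most its placing cost. Let $V^-$ be the total weighted decrease of $\tilde x^2$. Summing over $t\le T$,
$$(1-\delta)\sum_tF_t(\tilde x(t),\tilde y(t))+\frac\delta2V^-+\Phi_T\le\mathrm{OPT}.$$
This proves the first claim. For the second, $\tilde x_i^2\le(\tilde x_i-x_i^*)^2+x_i^*$ gives
$$V^+=V^-+\sum_ib_i\tilde x_i(T)^2\le V^-+2\Phi_T+\mathrm{OPT}\le(2/\delta+1)\,\mathrm{OPT}.\qquad∎$$

## Appendix B

**Proof of Lemma 3 in Case S.** Fix a view $U$ and work with subsets of $X=\Omega_U$. By Lemma 2(a), there is no thin sequence of $fR-1$ held sets. Also, no $f$ holes cover $X$. Otherwise Lemma 2(b) would give at most $f$ unstored items of one service whose labels cover $\Omega$, and the corresponding demand would be unserved.

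Call a subset of $X$ *tough* if no two holes in $X$ cover it. Put $D_0=f^2R$.

***Step 1: there is a tough set of size at most $D_0$.***

Suppose $f=2$. Let $J$ be a minimal tough set. For each $x\in J$, partition $J\setminus\{x\}$ into holes $A_x$ and $B_x$. Both $A_x\cup\{x\}$ and $B_x\cup\{x\}$ are held, since $J$ is tough.

Assume $|J|\ge2R-1$ and pick $x_0\in J$. One of its two parts, say $B_{x_0}$, contains distinct points $x_1,\dots,x_{R-1}$. Take the two held sets of each of these points. They cover each of $x_1,\dots,x_{R-1}$ exactly $R$ times, and every other point of $J$ exactly $R-1$ times. Adding $A_{x_0}\cup\{x_0\}$ gives a thin sequence of $2R-1$ held sets, a contradiction.

Suppose $f\ge3$. Call a set *small* if it has fewer than $(f-1)R$ points. Let $J$ be the union of a maximal disjoint family of small held sets. This family has at most $f-1$ members, because $f$ disjoint held sets repeated $R$ times would be thin. So $|J|\le D_0$.

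Assume $J$ is not tough. As $f-1\ge2$, there are disjoint holes $A_1,\dots,A_{f-1}$ that cover $J$. Choose them with the largest possible union, and let $X_0$ be the rest of $X$. Then $X_0$ is held, and $A_i\cup\{x\}$ is held for every $i$ and every $x\in X_0$.

If $|X_0|\ge(f-1)R$, choose distinct points $x_{i,j}\in X_0$ for $i\le f-1$ and $j\le R$. The sets $A_i\cup\{x_{i,j}\}$, together with $R-1$ copies of $X_0$, form a thin sequence of $fR-1$ held sets. This is impossible. So $X_0$ is small, held and disjoint from $J$, which contradicts the maximality of the family.

***Step 2: the distributions.*** Call a $D_0$-tuple over $X$ tough if its set of entries is tough. Let $\mathcal P(U)$ be the convex hull of the empirical distributions of tough tuples. It is nonempty by Step 1. The restriction of a tough tuple to a smaller view is tough, since holes pull back to holes. This gives (i).

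Put $\eta=(fD_0)^{-2}$. Write $\mu\in\mathcal P(U)$ as the mean empirical distribution of a random tough tuple, and let $Y$ be its set of heavy points. Suppose $Y$ is a hole. Then the light entries of any tough tuple form a held set.

A given light point occurs in the random tuple with probability less than $D_0\eta$. Among $f$ independent tuples, some two share a light point with probability at most $\binom f2D_0^2\eta<1$. So there are $f$ disjoint held sets. Repeating each of them $R$ times contradicts Lemma 2(a). This gives (ii). ∎

## Appendix C

**Proof of Lemma 3 in Case B.** Let $\mathcal P(U)$ consist of the distributions on $\Omega_U$ under which every union of $g$ holes in $\Omega_U$ has mass at most $\theta$. These sets are convex and satisfy (i).

***Step 1: $\mathcal P(U)$ is nonempty.*** Otherwise, by the minimax theorem, some random $g$-tuple of holes covers each point of $\Omega_U$ with probability greater than $\theta$. There are at most $2^{s^\kappa}$ holes in $\Omega_U$. By Lemma 2(b), one service misses all of them.

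Replace each hole by an unstored item of this service whose label contains it. The tuples now form a bundle whose entire demand must go to its relay. This demand is $1$, while the algorithm's bandwidth there is $\beta(1-\theta)<1$. That is a contradiction.

***Step 2: the constants.*** Since $\theta<g/\alpha\le g/f$, we can choose $\xi>0$ such that
$$\theta+\theta/g+\xi\le1,\qquad \alpha':=g+\frac{1-\theta-\xi}{\theta/g+\xi}>\alpha .$$
Indeed, at $\xi=0$ the two left sides are $\theta f/g<1$ and $g/\theta>\alpha$. Put $\eta=\xi/f$, and choose $R_0>g/(\alpha'-\alpha)$.

Let $\mu\in\mathcal P(U)$, and suppose its set $Y$ of heavy points is a hole. Put $y=\mu(Y)\le\theta$. We will build a thin sequence of more than $\alpha R$ held sets, contradicting Lemma 2(a).

***Step 3: splitting.*** Let $A$ be a set of light points, let $Y_0\in\{\emptyset,Y\}$, and let $1\le j\le g$. Suppose any $j$ holes leave mass at least $g\eta$ of $Y_0\cup A$ uncovered. Then $Y_0\cup A$ contains $j$ disjoint held sets.

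To see this, choose $j$ disjoint holes inside $Y_0\cup A$ that cover $Y_0$ and have maximal union. The uncovered points are light, so there are at least $g$ of them. Add a different one to each hole. By maximality, each resulting set is held.

We use this in two ways.

1. If $\mu(A)\ge\theta-y+g\eta$, then $Y\cup A$ contains $g$ disjoint held sets.
2. Put $(j,w)=(g,\theta)$ if $y\le\theta/g$, and $(j,w)=(g-1,\theta-y)$ otherwise. The second case requires $g\ge2$. In either case $w\le j\theta/g$. Any $j$ holes cover light mass at most $w$; in the second case this follows by adding the hole $Y$. So if $\mu(A)\ge w+g\eta$, then $A$ contains $j$ disjoint held sets.

***Step 4: packing.*** List the light points in a fixed order, and repeat the list $R$ times. Its total mass is $R(1-y)$. Greedily cut off $R$ consecutive segments with masses in $[\theta-y+g\eta,\ \theta-y+\xi)$. Then cut off as many segments as possible with masses in $[w+g\eta,\ w+\xi)$. These cuts are possible because $\xi=g\eta+\eta$ and each light point has mass less than $\eta$.

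By the choice of $\xi$, each segment has mass less than $1-y$, so it repeats no point. After the first $R$ segments, mass at least $R(1-\theta-\xi)$ remains.

Apply the first use of Step 3 to the first $R$ segments, and the second use to the others. Each point, heavy or light, lies in at most $R$ of the resulting held sets. Their number is at least
$$gR+j\Big(\frac{R(1-\theta-\xi)}{w+\xi}-1\Big)\ge\alpha'R-g>\alpha R .$$
This contradiction proves (ii). ∎

## Appendix D

**Proof of Lemma 4.** Put $\gamma=\eta^2/4$ and $I=\lceil1/\gamma\rceil$. Define $j_I=0$ and $j_i=3+s^{3I}j_{i+1}$ for $i<I$. Let $\kappa=j_0+3I$. All sets of variables used below are then views.

Call a distribution on $\Omega_U$ *$j$-extendable* if, for every $W$ with $|W|\le j$, it is a marginal of a member of $\mathcal P(U\cup W)$. This property is preserved by convex combinations and by taking marginals.

Let $i<I$ and $|U|\le3i$, and let $\mu$ on $\Omega_U$ be $j_i$-extendable. For $|W|\le3$, a *refinement of $\mu$ on $W$* is a $j_{i+1}$-extendable distribution on $\Omega_{U\cup W}$ with marginal $\mu$.

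***Step 1: refinements exist.*** For each $W'$ with $|W'|\le j_{i+1}$, consider the distributions on $\Omega_{U\cup W}$ that have marginal $\mu$ and extend to $\mathcal P(U\cup W\cup W')$. These form finitely many convex sets in an affine space of dimension less than $s^{3I}$.

Any $s^{3I}$ of them intersect. Together they involve at most $j_i$ variables outside $U$, and $\mu$ extends to all these variables at once. By Helly's theorem all the sets have a common point, which is a refinement.

***Step 2: a stable distribution.*** Start with $i=0$, $U=\emptyset$ and the trivial distribution. It is $j_0$-extendable because every $\mathcal P(W)$ is nonempty.

Whenever some refinement $\nu$ satisfies $\|\nu\|_2^2\le\|\mu\|_2^2-\gamma$, replace $\mu$ by $\nu$, enlarge $U$ accordingly, and increase $i$. Squared norms lie in $(0,1]$, so this stops with $i<I$. Fix the final $U$ and $\mu$.

Let $x$ be heavy for $\mu$. For any refinement $\nu$, let $x'$ be a most likely extension of $x$. Each point of $\Omega_U$ contributes a nonnegative amount to $\|\mu\|_2^2-\|\nu\|_2^2$. Therefore
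$$\gamma>\mu(x)^2-\sum_{x''\text{ extends }x}\nu(x'')^2\ge\mu(x)\big(\mu(x)-\nu(x')\big).$$
So the extensions of $x$ other than $x'$ have total mass less than $\eta/4$. In particular, $\nu(x')>\frac34\mu(x)$.

***Step 3: global solutions.*** The extension $x'$ is the same for all refinements on a given $W$. Otherwise, the average of two refinements would give every extension of $x$ mass at most $\frac58\mu(x)$. Call this extension $x_W$.

For $W'\subseteq W$, the marginal of a refinement on $W$ is a refinement on $W'$. Hence $x_W$ restricts to $x_{W'}$. So there is $\omega^x\in\Sigma^V$ whose restriction to $U\cup W$ is $x_W$ for every $|W|\le3$. As $\Omega$ is 3-local, $\omega^x\in\Omega$.

Let $Z=\{\omega^x:x\text{ is heavy for }\mu\}$, so that $|Z|\le1/\eta$. Given a variable $v$, take a refinement $\nu$ on $\{v\}$. A heavy point of $\nu$ extends a heavy point $x$ of $\mu$. Its mass exceeds $\eta/4$, so it equals $x_{\{v\}}$. It therefore lies in $Z|_{U\cup\{v\}}$. ∎

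## Appendix E

**Proof of Theorem 3(b).** Let $K=fQ+1$, and let $\Gamma$ be the size of $\mathcal G(\mathbb Z_f)$. Put $H=\lfloor\log_f(M/\Gamma)\rfloor$. Take $f^H$ positions, each with a group $\mathcal G(\mathbb Z_f)$. Set all $b_{m,k}=1$, $l_{m,k}=1/r$ and $d_{m,n}=0$, and let bandwidth never bind.

An epoch draws a uniform symbol $\omega_v^*\in\mathbb Z_f$ at each position. It has $H$ rounds of $L+1$ slots. Round $j$ divides the positions into consecutive blocks of size $f^j$. For each block, let $\Omega$ consist of the $f$ constant shifts of $\omega^*$ on that block. Issue the Case S demands for the block's groups, reading their labels as subsets of $\Omega$.

The $\omega^*$-placement serves the whole epoch, at cost at most $R\Gamma f^H(1+H(L+1)/r)$.

As in Appendix B, the $f$ singletons of $\Omega$ cannot all be holes. So in the first slot of round $j$, some $\omega\in\Omega$ has $\{\omega_v\}$ held in the group of every position $v$ of the block.

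Consider the placement in the first slot of the previous round. Since $Q+1=fR$, Lemma 2(a) gives a symbol $\sigma_v$ at each position such that $\{\sigma_v\}$ is a hole in its group.

A block has $f$ sub-blocks. On each of them, earlier rounds reveal $\omega^*$ at most up to a shift. On sub-block $i$, one of the $f$ shifts, say $\omega^i$, equals $\sigma_v$ on at least a $1/f$ fraction of the positions. Conditional on the old placement and the shift classes, the offsets of $\omega^*$ from $\omega^1,\dots,\omega^f$ are independent and uniform.

With probability $f!/f^f$ these offsets are distinct. In that event, every $\omega\in\Omega$ equals $\omega^i$ on some sub-block $i$. Then at least $f^{j-2}$ groups of the block must store a new item.

Each round therefore costs at least $f^H\cdot f!/f^{f+2}$ in expectation. Repeating epochs as in Theorem 2 gives ratio $\Omega(\min\{H,r/(L+1)\})$. ∎
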